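# Two-sided higher-order total variation bounds for expectations of periodic functions and simple integer recourse approximations

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the largest absolute expectation of a periodic function over all densities whose derivatives of order $0,\dots,n$ satisfy given bounds on their total variation and maximum norm. Van der Laan et al. (2018) bound this quantity from above for point-symmetric functions, and their bound can be too large by an arbitrary factor. We give an explicit formula that determines it within a factor $68\ln(n+3)$, for every bounded measurable periodic function and all values of the constraints. The logarithmic order is optimal among formulas that sum the maximum norms of finitely many convolutions with fixed integrable kernels. For half-periodic functions we obtain the same factor if only the total variations are constrained, and a factor depending only on $n$ in general. We also give exact variational formulas. For $n=1$ they yield the exact worst case for the rounding error function. They also yield the best error bound for the shifted LP-relaxation of one-dimensional simple integer recourse that is homogeneous of degree one in the two total variation bounds.

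**Keywords** Stochastic integer programming · Convex approximations · Error bounds · Total variation

## 1 Introduction

A two-stage integer recourse model with random right-hand side $\omega$ has the form

$$\min_{x\in X}\{cx+Q(Tx)\},\qquad Q(z):=\mathbb E_\omega\Big[\min_y\{qy: Wy\ge\omega-z,\ y\in\mathbb Z_+^{n_2}\}\Big].$$

Since $Q$ is usually not convex, one often replaces it by a convex function $\hat Q$. The loss in objective value is then at most $2\|\hat Q-Q\|_\infty$.

Bounds on this error in terms of the total variation of the density of $\omega$ are due to Klein Haneveld et al. (2006) for simple integer recourse (SIR), and to Romeijnders et al. (2016a, b) for more general models. The latter bounds rest on estimates for expectations of periodic functions. Van der Laan et al. (2018) sharpen these estimates by constraining the first $n$ derivatives of the density as well. They introduce the corresponding worst-case expectation $M_n(\varphi,B,C)$, where the vectors $B$ and $C$ bound total variations and maximum norms. Their main theorems give upper bounds for point-symmetric periodic functions $\varphi$ and for the half-periodic functions $\varphi\mathbf 1_{[0,\infty)}$. They prove no lower bounds, and they name larger classes of periodic functions as a topic for further research.

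The other related bounds that we know of use one derivative at a time. Kryeziu (2026) gives first-order and mixed-derivative bounds on boxes, and records the first-order bound for arbitrary periodic functions of mean zero. Plaue and Gutzeit (2026) give sharp first-order bounds for rounding errors. They also describe a bound of Ushakov and Ushakov in terms of one higher derivative.

We determine the size of $M_n$ under all constraints together, with no symmetry assumption. Our main result, Theorem 2, states that for every bounded measurable periodic $\varphi$ and all $n$, $B$ and $C$,

$$\frac{U(\varphi,B)}{43\ln(n+3)}\le M_n(\varphi,B,C)\le\frac\pi2\,U(\varphi,B).\tag{1}$$

Here $U$ is a weighted sum of the maximum norms of derivatives of one explicit Fourier series. The bound of van der Laan et al. admits no such lower estimate, even for fixed $n$ (Example 1). We complement (1) in three ways.

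(i) For half-periodic functions, (1) holds when the maximum-norm constraints are redundant. For arbitrary $C$ we give an explicit formula that is correct up to a factor depending only on $n$ (Theorem 3).

(ii) No other choice of finitely many convolution kernels avoids the logarithm (Proposition 2).

(iii) We give exact variational formulas for $M_n$ (Theorem 4). For $n=1$ we use them to solve the worst-case problem for the rounding error function (Theorem 5), and to find the optimal version of the SIR error bound of van der Laan et al. (Theorem 6).

The constants in (1) are not optimized, and its right-hand side need not be below the earlier bound in every instance. The exact formulas are never above it.

Several ingredients are classical. The dual formula in Theorem 4 is an instance of convex duality, and a one-sided relative of the $K$-functional of several spaces (Sparr 1974). Estimating a $K$-functional by a linear smoothing operator is a standard idea (DeVore and Lorentz 1993), as is log-convex regularization (Mandelbrojt 1952). Kernels adapted to an arbitrary weight occur, in another setting, in Lusky (2006). The main new step is the estimate in Proposition 1, which is uniform in $B$ and $n$.

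Section 2 defines the problem and recalls the earlier bounds. Section 3 proves the general results, Sect. 4 applies them, and Sect. 5 concludes.

## 2 Worst-case total variation bounds

The one-dimensional SIR function and its shifted LP-relaxation are

$$Q(z)=\mathbb E_\omega[\lceil\omega-z\rceil^+],\qquad \hat Q(z)=\mathbb E_\omega[(\omega-z+1/2)^+],$$

where $\mathbb E|\omega|<\infty$. Let $\varphi_0(x):=x-\lceil x-1/2\rceil$ be the rounding error function, and let $\psi_0:=\varphi_0\mathbf 1_{[0,\infty)}$. Then

$$\hat Q(z)-Q(z)=\mathbb E_\omega[\psi_0(\omega-z+1/2)].\tag{2}$$

Throughout, $\theta:\mathbb R\to\mathbb R$ is any bounded measurable function, $\varphi$ is such a function with period $p$, and $\psi=\varphi\mathbf 1_{[0,\infty)}$. We fix an integer $n\ge0$ and write $N:=n+1$. The total variation of $f$ on $\mathbb R$ is denoted by $|\Delta|f$.

**Definition 1** Let $B=(B_0,\dots,B_n)$ and $C=(C_0,\dots,C_n)$ have positive entries. A density $f\in C^n(\mathbb R)$ is *admissible* if

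$$|\Delta|f^{(k)}\le B_k,\qquad\|f^{(k)}\|_\infty\le C_k,\qquad k=0,\dots,n.$$

Let $M_n^+(\theta,B,C)$ be the supremum of $\mathbb E_f[\theta]:=\int\theta f$ over admissible $f$, and let $M_n(\theta,B,C)$ be the supremum of $|\mathbb E_f[\theta]|$.

Thus $M_n(\theta,B,C)=\max_\pm M_n^+(\pm\theta,B,C)$. If a distributional derivative $g^{(j)}$ is a finite measure, then $\|g^{(j)}\|_1$ denotes its norm as a measure. In this notation $|\Delta|f^{(k)}=\|f^{(k+1)}\|_1$.

Each $f^{(k)}$ with $k\le n$ is integrable and of bounded variation, so $\|f^{(k)}\|_\infty\le\frac12|\Delta|f^{(k)}$. The maximum-norm constraints are therefore redundant if $C\ge B/2$. In that case we omit $C$ from the notation.

**Theorem 1** (van der Laan et al. 2018, Theorems 2 and 3) *If $\varphi(x)=-\varphi(p-x)$, then*

$$M_n(\varphi,B,C)\le2\int_0^{p/2}|\varphi|\,q,\qquad M_n(\psi,B,C)\le2\int_0^{p/2}|\varphi|\,\tilde q.$$

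*The weights $q$ and $\tilde q$ are computed by a recursion from $(p,B)$ and $(p,B,C)$, respectively. They are positive on $(0,p/2)$ and non-decreasing in $B$.*

A second bound follows from integration by parts, as in the Euler–Maclaurin formula. Suppose that $\varphi$ has mean zero, and let $\Phi_k$ be a periodic $(k+1)$-fold primitive of $\varphi$. Then

$$M_n(\varphi,B,C)\le\min\Big\{\|\varphi\|_\infty,\ \min_{0\le k\le n}\tfrac12(\max\Phi_k-\min\Phi_k)B_k\Big\}.\tag{3}$$

We use Theorem 1 and (3) only for comparison.

## 3 Matching bounds on the expectation of periodic functions

Section 3.1 reduces the class of densities that has to be considered. Section 3.2 introduces the kernel behind (1) and estimates its derivatives. Section 3.3 provides the majorants that turn signed functions into densities. The main results follow in Sect. 3.4.

### 3.1 Flat and trapezoidal densities

Fix a density $\eta\in C_c^\infty(1,2)$, and define the *flat densities* $f_R(x):=R^{-1}\eta(x/R)$. For these densities, all quantities constrained in Definition 1 tend to zero as $R\to\infty$.

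**Lemma 1** (i) *The value $M_n^+(\theta,B,C)$ does not change if we allow only densities in $C_c^\infty$ that satisfy all constraints strictly. Nor does it change if we allow all densities whose distributional derivatives satisfy $\|f^{(k+1)}\|_1\le B_k$ and $\|f^{(k)}\|_\infty\le C_k$ for $k\le n$.*

(ii) *We have $M_n^+(\varphi,B,C)=M_n^+(\varphi,B)\le M_n^+(\psi,B,C)$, and likewise for $M_n$.*

*Proof* For (i), take $f$ in the largest class. Mixing it with a small multiple of a flat density makes all constraints strict. Mollification does not increase the constrained norms. Finally, multiply by $\chi(x/R)$ and normalize, where $\chi\in C_c^\infty$, $0\le\chi\le1$ and $\chi=1$ near $0$. By Leibniz' rule the constraints remain strict for large $R$. Each step changes $f$ arbitrarily little in $L^1$.

For (ii), let $f\in C_c^\infty$ satisfy the total variation constraints. Average $m$ translates of $f$ by multiples of $p$, chosen to have disjoint supports in $(0,\infty)$. The total variations are unchanged and the maximum norms are divided by $m$. Under the new density, both $\varphi$ and $\psi$ have expectation $\mathbb E_f[\varphi]$. Now take $m$ large. □

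From now on, every density in the largest class of Lemma 1(i) is called admissible. Suppose that $h\ge0$ satisfies the constraints and $\int h\le1$. For $0<s<1$ and large $R$, the density

$$sh+\Big(1-s\int h\Big)f_R\tag{4}$$

is admissible. We call it a *completion* of $h$.

**Definition 2** Let $I$ and $J$ be compact intervals of positive length with $\max I\le\min J$, and let $d$ be the distance between their midpoints. The *trapezoidal density* $\tau=\tau_{I,J}$ is the continuous, compactly supported function with $\tau'=d^{-1}(\mathbf 1_I/|I|-\mathbf 1_J/|J|)$.

Write $\operatorname{av}_I$ for the average over $I$, and let $\Theta$ be a primitive of $\theta$. Then

$$|\Delta|\tau=\frac2d,\qquad|\Delta|\tau'=\frac2d\Big(\frac1{|I|}+\frac1{|J|}\Big),\qquad\mathbb E_\tau[\theta]=\frac{\operatorname{av}_J\Theta-\operatorname{av}_I\Theta}{d}.\tag{5}$$

The next lemma decomposes a density without loss in either total variation. For related extreme-point results on a different functional, see Iglesias and Walter (2021).

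**Lemma 2** *Every continuous, piecewise linear density $f$ with compact support is a finite convex combination $\sum_i\alpha_i\tau_i$ of trapezoidal densities such that*

$$|\Delta|f=\sum_i\alpha_i|\Delta|\tau_i,\qquad|\Delta|f'=\sum_i\alpha_i|\Delta|\tau_i'.$$

*Proof* Fix a finite grid containing the breakpoints. The *coordinates* of a piecewise linear function on this grid are its values at the grid points, its slopes on the cells, and its slope jumps at the grid points. Both total variations are non-negative combinations of the absolute values of the coordinates. We drop the normalization and use induction on the number of nonzero coordinates of $f\ge0$.

If $f\ne0$, let $(x_-,x_+)$ be a component of $\{f>0\}$, and let $x^*$ be a grid point that maximizes $f$ on it. Let $I\subset[x_-,x^*]$ be a maximal interval on which the slope equals its largest value on $[x_-,x^*]$. This value is positive. The slope is non-positive just left of $x_-$ and just right of $x^*$. Hence it jumps up at $\min I$ and down at $\max I$.

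In the same way, choose $J\subset[x^*,x_+]$ with the smallest slope. That slope is negative, and it jumps down at $\min J$ and up at $\max J$. Thus every nonzero coordinate of $\tau=\tau_{I,J}$ has the same strict sign as the corresponding coordinate of $f$.

Let $\alpha>0$ be the smallest ratio of such a coordinate of $f$ to that of $\tau$. Passing to $f-\alpha\tau$ reverses no sign and makes at least one more coordinate zero. So $f-\alpha\tau\ge0$, and both total variations are additive over $f=\alpha\tau+(f-\alpha\tau)$. This completes the induction. Integrating the decomposition gives $\sum_i\alpha_i=1$. □

### 3.2 A kernel adapted to the total variation bounds

The *log-convex minorant* of a positive sequence $(b_0,\dots,b_N)$ is the largest log-convex sequence below it. Its $j$-th term is

$$\min\big\{b_i^{(l-j)/(l-i)}\,b_l^{(j-i)/(l-i)}:\ i\le j\le l,\ i<l\big\}.\tag{6}$$

We write $\hat g(\xi)=\int g(x)e^{-\mathrm i\xi x}dx$. If $m$ and $m'$ belong to $L^2$, then $m=\hat g$ for an integrable $g$, and the Carlson–Beurling inequality holds:

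$$\|g\|_1^2\le\|m\|_2\|m'\|_2.\tag{7}$$

Indeed, Cauchy–Schwarz gives $\|g\|_1^2\le\frac\pi a\int(a^2+x^2)|g|^2$ for all $a>0$. Minimizing over $a$ and using Plancherel's identity gives (7). Its right-hand side is invariant under dilations of $m$.

**Definition 3** Let $(A_0,\dots,A_N)$ be the log-convex minorant of $(1,B_0,\dots,B_n)$, so that $A_0=1$. Define the polynomial $L$ and the kernel $G\in L^1$ by

$$L(\xi):=\sum_{j=0}^N\frac{\xi^{2j}}{A_j^2},\qquad\hat G:=\frac1L.$$

With $u:=\theta*G$, put

$$U(\theta,B):=\sum_{j=0}^N\frac{\|u^{(j)}\|_\infty}{A_j}.$$

For a periodic function with Fourier coefficients $\hat\varphi_l$, this means that

$$u(x)=\sum_{l\in\mathbb Z}\frac{\hat\varphi_l}{L(2\pi l/p)}\,e^{2\pi\mathrm ilx/p}.$$

To study $G$, let $r_j:=A_j/A_{j-1}$, so that $r_1\le\dots\le r_N$. Put

$$w_j(\xi):=\frac{\xi^{2j}}{A_j^2L(\xi)},\qquad\mu(\xi):=\sum_{j=0}^Njw_j(\xi).$$

For $\xi>0$ we have

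$$\frac{w_j}{w_{j-1}}=\Big(\frac{\xi}{r_j}\Big)^2,\qquad\xi w_j'=2(j-\mu)w_j.\tag{8}$$

So $(w_j)$ is a log-concave probability vector with mean $\mu$. The mean increases with $\xi$, because $\xi\mu'$ is twice the variance.

**Lemma 3** *For $\xi>0$ and $0\le j\le N$, we have $w_j|\mu-j|\le1-w_j$.*

*Proof* Set $w_l=0$ for $l>N$. Log-concavity gives $w_jw_{j+a+b}\le w_{j+a}w_{j+b}$ for $a,b\ge0$. Therefore

$$w_j(\mu-j)\le\sum_{l\ge1}l\,w_jw_{j+l}=\sum_{a\ge0,\,b\ge1}w_jw_{j+a+b}\le\sum_{a\ge0}w_{j+a}\sum_{b\ge1}w_{j+b}\le1-w_j.$$

Reversing the vector gives the same bound for $w_j(j-\mu)$. □

**Proposition 1** *For $0\le j,k\le N$, the derivative $G^{(j+k)}$ is a finite measure, and it is an integrable function if $j+k<2N$. It satisfies*

$$\frac{\|G^{(j+k)}\|_1}{A_jA_k}\le\begin{cases}3.2/(1+|j-k|),&j\ne k,\\6,&j=k.\end{cases}$$

*Consequently, with $\Gamma:=8\ln(n+3)$,*

$$\sum_{j=0}^N\frac{\|G^{(j+k)}\|_1}{A_j}\le\Gamma A_k,\qquad k=0,\dots,N.\tag{9}$$

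*Proof* The Fourier transform of $G^{(j+k)}/(A_jA_k)$ is $\mathrm i^{j+k}m$, where $m(\xi)=\xi^{j+k}/(A_jA_kL(\xi))$. The function $m$ is even or odd, and it equals $\sqrt{w_jw_k}$ for $\xi>0$.

*The case $d:=k-j\ge1$.* Put $\rho=(A_k/A_j)^{1/d}$, $\xi=\rho e^t$ and $y(t)=m(\rho e^t)=w_je^{dt}$. Log-convexity gives $A_{j+i}\le A_j\rho^i$ for $0\le i\le d$, and hence

$$w_{j+i}\ge y(t)\,e^{(2i-d)t},\qquad i=0,\dots,d.\tag{10}$$

Summing over $i$ shows that $y\le1/Z$, where $Z(t)=\sum_{i=0}^de^{(2i-d)t}$. The function $Z$ is even, so

$$Z(t)^2=\sum_{i,l=0}^d\cosh(2(i-l)t)\ge\sum_{i,l=0}^d\big(1+2(i-l)^2\sinh^2t\big)=(d+1)^2\Big(1+\frac{d(d+2)}3\sinh^2t\Big).$$

Since $d(d+2)/3\ge(d+1)^2/4$, the substitution $s=\sinh t$ gives

$$\|m\|_2^2=2\rho\int y^2e^t\,dt\le2\rho\int\frac{\cosh t}{Z(t)^2}\,dt\le\frac{4\pi\rho}{(d+1)^3}.\tag{11}$$

By (8), $y'=(j+k-2\mu)y$. As $\mu$ is increasing, $y$ is unimodal. Also $y\le1/(d+1)$, and so $\int|y'|\le2/(d+1)$.

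Given $t$, choose $i\in\{0,\dots,d\}$ with $2i-d\in\{1,2\}$ if $t\ge0$, and with $2i-d\in\{-1,-2\}$ if $t<0$. Let $l=j+i$. Then (10) gives $y\le w_le^{-|t|}$, and Lemma 3 gives

$$|y'|\le2(1+|l-\mu|)\,w_l\,e^{-|t|}\le2e^{-|t|}.$$

It follows that

$$\|m'\|_2^2=\frac2\rho\int(y')^2e^{-t}dt\le\frac4\rho\int|y'|\,dt\le\frac8{\rho(d+1)}.\tag{12}$$

Inserting (11) and (12) in (7) gives the bound $(32\pi)^{1/4}/(d+1)<3.2/(d+1)$. The case $j>k$ is symmetric.

*The case $j=k$.* Now $m=w_j$. Put $r_0=0$, $r_{N+1}=\infty$ and $\xi^*=\sqrt{r_jr_{j+1}}\in[0,\infty]$. We claim that for $\xi>0$,

$$|\xi w_j'(\xi)|\le4\min\{\xi/r,\,r/\xi\}^2,\qquad r=\begin{cases}r_j,&\xi<\xi^*,\\r_{j+1},&\xi>\xi^*.\end{cases}\tag{13}$$

Suppose first that $r_j\le\xi\le r_{j+1}$. By (8), $w_l\le(\xi/r_{j+1})^2w_{l-1}$ for $l>j$, and $w_l\le(r_j/\xi)^2w_{l+1}$ for $l<j$. Summing these inequalities and using Lemma 3, we get

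$$|\xi w_j'|\le2(1-w_j)\le2(r_j/\xi)^2+2(\xi/r_{j+1})^2,$$

which implies (13). If $\xi>r_{j+1}$, then (8) and Lemma 3 give

$$|\xi w_j'|\le2(r_{j+1}/\xi)^2\,w_{j+1}\,(1+|j+1-\mu|)\le2(r_{j+1}/\xi)^2.$$

If $\xi<r_j$, the same argument with $w_{j-1}$ gives $2(\xi/r_j)^2$. This proves (13).

Write $w_j=w_j(\infty)+P_1+P_2$, where

$$P_1(\xi)=-\int_{|\xi|}^\infty w_j'\,\mathbf 1_{(0,\xi^*)},\qquad P_2(\xi)=-\int_{|\xi|}^\infty w_j'\,\mathbf 1_{(\xi^*,\infty)}.$$

Let $P$ be either of these functions. Its values are increments of $w_j$, so $|P|\le1$. After a dilation, (13) gives $|P'(\xi)|\le4\min\{|\xi|,|\xi|^{-3}\}$, and hence $|P(\xi)|\le2\xi^{-2}$. Thus $\|P\|_2^2\le8\sqrt2/3<4$ and $\|P'\|_2^2\le256/15<18$. By (7), $P$ is the transform of a function with $L^1$ norm below $72^{1/4}<3$.

If $j<N$, then $w_j(\infty)=0$ and the total is at most $6$. If $j=N$, then $P_2=0$ and $w_j(\infty)=1$ is the transform of a unit point mass, so the total is at most $4$.

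*The sum.* The left-hand side of (9), divided by $A_k$, is at most

$$6+3.2\ln(k+1)+3.2\ln(N-k+1)\le6+6.4\ln\frac{n+3}2\le8\ln(n+3).\qquad\square$$

In particular, $u=\theta*G$ has bounded derivatives up to order $2N$. Since $L\hat G=1$,

$$\theta=\sum_{j=0}^N(-1)^jA_j^{-2}u^{(2j)}\quad\text{almost everywhere.}\tag{14}$$

### 3.3 Smooth majorants

The derivatives of $G$ change sign, whereas densities do not. The Beurling–Selberg majorant, in the form developed by Vaaler (1985), removes this obstacle at the cost of an absolute constant.

**Lemma 4** *Let $g$ be real and integrable with $\|g'\|_1<\infty$, and let $r>0$. There is a smooth function $F$ with $F\ge|g|$ almost everywhere and*

$$\|F^{(k)}\|_1\le r^k\big(\|g\|_1+\pi\|g'\|_1/r\big),\qquad k=0,1,\dots$$

*Proof* Beurling's function $\mathcal B$ is entire and satisfies $|\mathcal B(z)|=O(e^{2\pi|\operatorname{Im}z|})$. On the real line $\mathcal B\ge\operatorname{sgn}$ and $\int(\mathcal B-\operatorname{sgn})=1$; see Vaaler (1985).

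Let $\sigma_+-\sigma_-$ be the Jordan decomposition of the measure $|g|'$, whose norm is at most $\|g'\|_1$. Almost everywhere,

$$|g(x)|=\tfrac12\int\operatorname{sgn}(x-y)\,d\sigma_+(y)+\tfrac12\int\operatorname{sgn}(y-x)\,d\sigma_-(y).$$

Define $F$ by replacing $\operatorname{sgn}(s)$ with $\mathcal B(rs/2\pi)$. Then $F\ge|g|$ and $\int(F-|g|)\le\pi\|g'\|_1/r$, and $F$ is entire of exponential type at most $r$. For such integrable functions, Bernstein's inequality states that $\|F^{(k)}\|_1\le r^k\|F\|_1$ (Boas 1954, Chap. 11). □

### 3.4 Two-sided error bounds

We use the inequalities of Kolmogorov (1939), for $s=\infty$, and Stein (1957), for $s=1$. For smooth $g$ with $g,g^{(l)}\in L^s(\mathbb R)$,

$$\|g^{(j)}\|_s\le\frac\pi2\,\|g\|_s^{1-j/l}\,\|g^{(l)}\|_s^{j/l},\qquad0\le j\le l.\tag{15}$$

**Theorem 2** *For every $n\ge0$, every $B$, and every bounded measurable $\theta$,*

$$\frac{U(\theta,B)}{43\ln(n+3)}\le M_n(\theta,B)\le\frac\pi2\,U(\theta,B).$$

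*If $\theta$ is periodic, then the same bounds hold for $M_n(\theta,B,C)$, for every $C$. If $(1,B_0,\dots,B_n)$ is log-convex, then $\pi/2$ may be replaced by $1$.*

*Proof* Let $f\in C_c^\infty$ be admissible. By (6) and (15), $\|f^{(j)}\|_1\le\frac\pi2A_j$ for all $j\le N$. In the log-convex case the constraints give $\|f^{(j)}\|_1\le A_j$ directly. By (14) and integration by parts,

$$\mathbb E_f[\theta]=\sum_{j=0}^NA_j^{-2}\int u^{(j)}f^{(j)}.$$

With Lemma 1(i), this proves the upper bounds.

For the lower bound write $M=M_n(\theta,B)$. Choose points $z_j$ and signs $\varepsilon_j=\pm1$, and put

$$g(x)=\sum_{j=0}^N\varepsilon_j\frac{G^{(j)}(z_j-x)}{A_j},\qquad\text{so that}\qquad\int\theta g=\sum_{j=0}^N\varepsilon_j\frac{u^{(j)}(z_j)}{A_j}.$$

We have $|\int g|=\hat G(0)=1$, and (9) gives $\|g^{(k)}\|_1\le\Gamma A_k$ for $k\le N$.

Apply Lemma 4 with $r=A_1$. Log-convexity gives $A_1^k\le A_k$, so $\|F^{(k)}\|_1\le(1+\pi)\Gamma A_k$. With $\kappa=(2+\pi)\Gamma$, the functions $h_\pm=(F\pm g)/\kappa$ are non-negative and satisfy $\|h_\pm^{(k)}\|_1\le A_k$ for $k=0,\dots,N$.

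Let $f_\pm$ be their completions (4), formed with the same $s$ and the same admissible $f_R$. Then

$$2M\ge\mathbb E_{f_+}[\theta]-\mathbb E_{f_-}[\theta]=\frac{2s}\kappa\Big(\int\theta g-\mathbb E_{f_R}[\theta]\int g\Big)\ge\frac{2s}\kappa\Big(\int\theta g-M\Big).$$

Let $s\uparrow1$, and take the supremum over the $z_j$ and $\varepsilon_j$. This gives $U(\theta,B)\le(\kappa+1)M\le43\ln(n+3)M$. The statement for periodic functions follows from Lemma 1(ii). □

Theorem 2 covers half-periodic functions when $C\ge B/2$. For smaller $C$ the boundary terms at the origin have to be separated.

**Theorem 3** *Let $\varphi$ be bounded, measurable and periodic, let $\psi=\varphi\mathbf 1_{[0,\infty)}$, and let $u=\varphi*G$. Let $(D_0,\dots,D_N)$ be the log-convex minorant of*

$$\big(\tfrac12,\ \min\{B_0/2,C_0\},\ \dots,\ \min\{B_n/2,C_n\}\big).$$

*Define*

$$\gamma_k:=\sum_{j=k+1}^N(-1)^{j+k+1}\frac{u^{(2j-1-k)}(0)}{A_j^2},\qquad V:=U(\varphi,B)+\sum_{k=0}^n|\gamma_k|D_{k+1}.$$

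*There is a constant $c_n>0$, depending only on $n$, such that*

$$c_nV\le M_n(\psi,B,C)\le\frac\pi2V.$$

*Proof* Let $f\in C_c^\infty$ be admissible. Multiply (14) by $f$, and integrate the $j$-th term by parts $j$ times over $[0,\infty)$. This gives

$$\mathbb E_f[\psi]=\sum_{k=0}^n\gamma_kf^{(k)}(0)+\sum_{j=0}^NA_j^{-2}\int_0^\infty u^{(j)}f^{(j)}.\tag{16}$$

As before, the last sum is at most $\frac\pi2U(\varphi,B)$ in absolute value. Apply (6) and (15), with $s=\infty$, to $\int_{-\infty}^xf-\frac12$ and its derivatives. We obtain $|f^{(k)}(0)|\le\frac\pi2D_{k+1}$, which proves the upper bound.

Write $M=M_n(\psi,B,C)$. Theorem 2 and Lemma 1(ii) give $U(\varphi,B)\le43\ln(n+3)M$. By (16), every admissible $f\in C_c^\infty$ therefore satisfies

$$\Big|\sum_{k=0}^n\gamma_kf^{(k)}(0)\Big|\le(1+68\ln(n+3))M.\tag{17}$$

Fix $k\le n$ and put $r=D_{k+1}/D_k$. Log-convexity gives $D_kr^{j-k}\le D_j$ for all $j$. Fix a non-negative $\chi\in C_c^\infty(-1,1)$ that equals $1$ near $0$, and set

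$$\zeta_\pm(x)=(1\pm x^k)\chi(x),\qquad h_\pm(x)=\varepsilon D_kr^{1-k}\zeta_\pm(rx).$$

For a sufficiently small $\varepsilon>0$ depending only on $n$,

$$\|h_\pm^{(j)}\|_1=\varepsilon D_kr^{j-k}\|\zeta_\pm^{(j)}\|_1\le D_j,\qquad j=0,\dots,N.$$

Hence $h_\pm\ge0$ have mass at most $1/2$ and satisfy all constraints. Near the origin, their completions differ by $2s\varepsilon D_{k+1}x^k$. Apply (17) to both, subtract, and let $s\uparrow1$:

$$\varepsilon\,k!\,|\gamma_k|D_{k+1}\le(1+68\ln(n+3))M.$$

Every term of $V$ is thus at most $M$ times a constant depending only on $n$. □

The quantity $U$ is a sum of maximum norms of convolutions. Every formula of this type loses a logarithmic factor.

**Proposition 2** *Let $n$ be sufficiently large and $B=(1,\dots,1)$. Suppose that real functions $g_1,\dots,g_s\in L^1$ and a constant $K$ satisfy*

$$M_n(\varphi,B)\le\sum_{i=1}^s\|\varphi*g_i\|_\infty\le K\,M_n(\varphi,B)$$

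*for all bounded measurable periodic $\varphi$, of any period. Then $K\ge(\ln n)/26$.*

*Proof* Let $j\in\{0,N\}$, and take $\eta_i\in C_c^\infty$ with $|\eta_i|\le1$. Put $v(x)=\sum_{l\in\mathbb Z}\sum_i\eta_i(x-iR-lsR)$. For large $R$ we have $|v|\le1$, so integration by parts gives $M_n(v^{(j)},B)\le1$. By dominated convergence, $(v^{(j)}*g_i)(iR)\to(\eta_i^{(j)}*g_i)(0)$ as $R\to\infty$. Taking the supremum over the $\eta_i$ gives

$$\sum_i\|g_i\|_1\le K,\qquad\sum_i\|g_i^{(N)}\|_1\le K.$$

For $0<\xi<1$, the density proportional to $(1+\cos\xi x)f_R(x)$ is admissible for large $R$. Under it, the expectation of $\cos\xi x$ tends to $1/2$. The choice $\varphi(x)=\cos\xi x$ therefore shows that $\sum_i|\hat g_i(\xi)|\ge1/2$.

Let $\delta=N^{-1/2}$. Let $\chi$ be $0$ on $(-\infty,1+\delta]$, be $1$ on $[1+2\delta,\infty)$, and be linear in between. The number $(1+\delta)^{-N}$ decays faster than every power of $N$. So for large $N$, (7) shows that $\chi(\xi)(\mathrm i\xi)^{-N}=\hat h(\xi)$ with $\|h\|_1\le1$. The functions $\tilde g_i=g_i-h*g_i^{(N)}$ have transforms $(1-\chi)\hat g_i$, and $\sum_i\|\tilde g_i\|_1\le2K$.

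Hardy's inequality (Hille and Tamarkin 1935) states that if $g\in L^1$ and $\hat g$ vanishes on $[a,\infty)$, then $\int_{-\infty}^a|\hat g(\xi)|(a-\xi)^{-1}d\xi\le\pi\|g\|_1$. Applying it to each $\tilde g_i$ gives

$$2\pi K\ge\frac12\int_0^1\frac{d\xi}{1+2\delta-\xi}\ge\frac14\ln\frac N4.$$

Since $8\pi<26$, the claim follows. □

We end this section with the exact formulas.

**Theorem 4** *Let $\theta$ be bounded and measurable.*

(i) *For all $n$, $B$ and $C$,*

$$M_n^+(\theta,B,C)=\min\Big\{\lambda+\sum_{k=0}^n\big(B_k\|u_k\|_\infty+C_k\|v_k\|_1\big):\ \theta\le\lambda+\sum_{k=0}^n\big(u_k^{(k+1)}+v_k^{(k)}\big)\Big\}.$$

*Here $\lambda\in\mathbb R$, $u_k\in L^\infty$, the $v_k$ are finite signed measures, and the inequality holds in the sense of distributions. If $\theta$ has period $p$, then the minimum is attained with $v_k=0$ and $p$-periodic $u_k$.*

(ii) *$M_1^+(\theta,B)$ is the supremum of $\sum_{i=1}^3\alpha_i\mathbb E_{\tau_i}[\theta]$ over trapezoidal densities $\tau_i$ and weights $\alpha_i\ge0$ with*

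$$\sum_i\alpha_i=1,\qquad\sum_i\alpha_i|\Delta|\tau_i\le B_0,\qquad\sum_i\alpha_i|\Delta|\tau_i'\le B_1.$$

*Proof* For (i), write $M^+$ for the left-hand side. Testing the constraint against admissible $f\in C_c^\infty$ shows that every feasible point has objective value at least $M^+$.

Conversely, let $\mathcal P$ be the set of all densities in $C_c^\infty$. Put $\Lambda f=((f^{(k+1)})_k,(f^{(k)})_k)$, an element of $L^1(\mathbb R)^N\times C_0(\mathbb R)^N$. Let $\mathcal K$ be the product of the open balls of radii $B_k$ and $C_k$ in this space. The convex set $\{(\Lambda f,t):f\in\mathcal P,\ t\le\mathbb E_f[\theta]\}$ is disjoint from the open convex set $\mathcal K\times(M^+,\infty)$. By separation, there is a nonzero pair of a continuous linear functional $\ell$ and a number $\beta\ge0$ with

$$\beta\,\mathbb E_f[\theta]-\ell(\Lambda f)\le\beta M^+-\sup_{\mathcal K}\ell,\qquad f\in\mathcal P.$$

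For large $R$, the point $\Lambda f_R$ lies in the open set $\mathcal K$, so $\beta=0$ would force $\ell=0$. We may thus take $\beta=1$. Represent $\ell$ by functions $(-1)^{k+1}u_k$ and measures $(-1)^kv_k$, and put $\lambda=M^+-\sup_{\mathcal K}\ell$. This is a feasible point with objective value $M^+$.

If $\theta$ is periodic, then $M^+$ does not depend on $C$, by Lemma 1(ii). A minimizer must have $v_k=0$, since otherwise halving $C$ would lower the minimum. Average its translates by $p,2p,\dots,mp$. Any weak* limit point as $m\to\infty$ is a periodic minimizer.

For (ii), every mixture in the statement is admissible. Conversely, let $f\in C_c^\infty$ satisfy the constraints strictly. Linear interpolation does not increase $|\Delta|f$, and by the mean value theorem it does not increase $|\Delta|f'$. On a fine grid, the normalized interpolant is therefore admissible and close to $f$ in $L^1$. Decompose it by Lemma 2, and then optimize the weights. This linear program has three constraints besides non-negativity, so it has an optimal solution with at most three positive weights. □

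## 4 Applications and examples

We first compare Theorem 2 with the earlier bounds and solve the worst-case problem for $\varphi_0$ with $n=1$. We then turn to the shifted LP-relaxation. Throughout, $\Phi(x):=\frac12\operatorname{dist}(x,\mathbb Z)^2$. This function is a primitive of $\varphi_0$ and has mean $1/24$.

### 4.1 Periodic functions

**Example 1** Fix $n$. For an integer $m\ge2$, let

$$\varphi(x)=m^{-1}\sin2\pi x+\sin2\pi m^2x,\qquad B_k=(2\pi m)^{k+1}.$$

This function is point-symmetric with minimal period $1$, and $A_j=(2\pi m)^j$. For the function $\sin(2\pi msx)$, the value of $U$ is $\sum_js^j/\sum_js^{2j}$. Taking $s=1/m$ and $s=m$ gives $M_n(\varphi,B)\le U(\varphi,B)\le4/m$.

The bound of Theorem 1 stays away from zero as $m\to\infty$. Indeed, $q$ is non-decreasing in $B$, and $|\varphi|$ converges weakly to $2/\pi$. The right-hand side of (3) is at least $1/2$, because the oscillation of a function is at least each of its sine coefficients in absolute value. So even the minimum of these earlier bounds exceeds the bound of Theorem 2 by an unbounded factor. ◇

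**Theorem 5** *Let $E(a,b,d):=\frac12(1-b)d(1-d)+\frac1{24}(b^2-a^2)$. For all $B$ and $C$, the value $M_1(\varphi_0,B,C)$ equals the maximum of $H\,E(a,b,d)$ over positive $a,b,d,H$ with*

$$a+b\le2d\le1,\qquad Hd\le1,\qquad2H\le B_0,\qquad2H(1/a+1/b)\le B_1.$$

*In particular, it equals $\sqrt3B_1/216$ if $B_1\le\frac32(1+\sqrt3)\min\{B_0,4\}$.*

*Proof* By Lemma 1(ii) we may ignore $C$. Since $\varphi_0$ is odd almost everywhere, $M_1=M_1^+$.

*Lower bound.* Given a feasible point, put $\lambda=(1-b)(\frac12-d)\ge0$ and

$$I=[x_1,x_2]=[\lambda-\tfrac a2,\ \lambda+\tfrac a2],\qquad J=[x_3,x_4]=[\tfrac12-b(1-d),\ \tfrac12+bd].$$

The midpoints are at distance $d$, so $x_2\le x_3$ and $x_4\le x_1+1$. Also $I\subset[-\frac12,\frac12]$ and $J\subset[0,1]$. Integration gives

$$\operatorname{av}_I\Phi=\frac{\lambda^2}2+\frac{a^2}{24},\qquad\operatorname{av}_J\Phi=\frac{1-b}8-\frac{b(1-b)}2\Big(\frac12-d\Big)^2+\frac{b^2}{24},$$

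and hence $\operatorname{av}_J\Phi-\operatorname{av}_I\Phi=E(a,b,d)$. By (5), the function $h=Hd\,\tau_{I,J}$ satisfies the constraints, has mass at most $1$, and has $\int\varphi_0h=HE$. Since $\mathbb E_{f_R}[\varphi_0]\to0$, completing $h$ gives $M_1\ge HE$.

*Upper bound.* Suppose in addition that

$$a^3+b^3=6b^2d(1-d).\tag{18}$$

On $[x_1,x_1+1]$ consider $F(x)=\Phi(x)-\lambda x$. It decreases up to $\lambda$, increases up to $1/2$, and then decreases. By the choice of $\lambda$,

$$F(x_1)=F(x_2)=:c_1\le c_2:=F(x_3)=F(x_4),$$

with $c_1=c_2$ if $a+b=2d$. Moreover, by (18),

$$\int_I(c_1-F)=\frac{a^3}{12}=\frac{b^2d(1-d)}2-\frac{b^3}{12}=\int_J(F-c_2).\tag{19}$$

Define $w=\min\{\max\{F,c_1\},c_2\}$ and $v(x)=\int_{x_1}^x(F-w)\mathbf 1_{I\cup J}$. By (19) and $F(x_1+1)=c_1-\lambda$, the functions $w$, $v$ and $v'$ extend to Lipschitz functions of period $1$. The oscillation of $w$ is $c_2-c_1$, and that of $v$ is $a^3/12$.

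The sum $w+v'$ equals $F$ on $[x_1,x_4]$. On $[x_4,x_1+1]$, where $F$ decreases, it equals $\max\{F,c_1\}$. Hence $\varphi_0\le\lambda+w'+v''$ almost everywhere. After centering $w$ and $v$, Theorem 4(i) gives

$$M_1\le\lambda+\frac{c_2-c_1}2B_0+\frac{a^3}{24}B_1.$$

By (19) we also have $E=\lambda d+c_2-c_1+\frac{a^3}{12}(1/a+1/b)$. The upper bound therefore equals $HE$ provided that

$$2H(1/a+1/b)=B_1,\qquad\big(Hd=1\text{ or }d=\tfrac12\big),\qquad\big(2H=B_0\text{ or }a+b=2d\big).\tag{20}$$

*Choice of parameters.* The solutions of (18) are $b=6d(1-d)/(1+t^3)$ and $a=tb$, with $t>0$. We have $a+b\le2d$ exactly when $t\ge t(d):=(1+\sqrt{9-12d})/2$, with equality at $t=t(d)$. Define $H$ by the first condition in (20). Start from $d_0=\min\{1/2,2/B_0\}$ and $t=t(d_0)$.

If $2H\ge B_0$ at this point, increase $t$ until $2H=B_0$. This is possible because $H\to0$ as $t\to\infty$.

If $2H<B_0$, then $Hd_0<1$. Increase $d$, keeping $t=t(d)$, until $Hd=1$ or $d=1/2$. If $d$ has changed, then $d>2/B_0$, so that $2H\le2/d<B_0$ still holds.

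In both cases we reach a feasible point that satisfies (18) and (20). The special case corresponds to $d=1/2$, $a=1/\sqrt3$ and $b=1-a$. □

For $B_1\le2B_0$, the bound of van der Laan et al. is $B_1/64$. The value $\sqrt3B_1/216\approx B_1/124.7$ is the classical bound (3) with $k=1$. Theorem 5 shows that this value is exact in the stated range, and it gives the exact value for all other $B$ as well.

### 4.2 Error bound for the shifted LP-relaxation

Let $S(t):=1-\frac1t+\frac1{3t^2}$ and $r=B_1/B_0$. In this notation, van der Laan et al. (2018, Sect. 4.2) prove that $M_1(\psi_0,B)\le\frac{B_0}{16}S(1+r)$. We find the smallest function of $r$ that can replace $S(1+r)$.

**Theorem 6** *Let $r_*=(3+\sqrt3)/2$, and define*

$$S^*(r):=\begin{cases}\frac13+\frac{2\sqrt3}{27}\,r,&0<r\le r_*,\\[2pt]S(r),&r\ge r_*.\end{cases}$$

*If $\omega$ has finite mean and a density $f$ with $|\Delta|f\le B_0$ and $|\Delta|f'\le B_1$, then*

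$$\|\hat Q-Q\|_\infty\le M_1(\psi_0,B)\le\frac{B_0}{16}S^*(B_1/B_0).$$

*For each $r>0$, the ratio of the last two quantities tends to $1$ as $B_0\to0$ with $B_1=rB_0$. Moreover, $S^*(r)<S(1+r)$ for all $r>0$.*

*Proof* The first inequality follows from (2). Put $r=B_1/B_0$ and

$$b=\min\{1/r_*,\,1/r\},\qquad c=\frac{(1-b)^2}8,\qquad\beta=\frac{b^2(3-2b)}{24}.$$

Then $c\ge1/24$, with equality if $b=1/r_*=1-1/\sqrt3$. Substitution gives $c+\beta r=S^*(r)/8$.

On $[0,1]$, the function $(\Phi-c)^+$ is supported on $J_0=[\frac{1-b}2,\frac{1+b}2]$ and has integral $\beta$. The integral of $\Phi-c$ over a full period is non-positive. Removing full periods from an interval $I$ thus shows that $\int_I(\Phi-c)\le\beta$. The primitive $\Psi=\Phi\mathbf 1_{[0,\infty)}$ of $\psi_0$ therefore satisfies $0\le\operatorname{av}_I\Psi\le c+\beta/|I|$ for every interval $I$. By (5), every trapezoidal density satisfies

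$$|\mathbb E_\tau[\psi_0]|\le\frac c2|\Delta|\tau+\frac\beta2|\Delta|\tau'.$$

Theorem 4(ii), applied to $\pm\psi_0$, gives $M_1(\psi_0,B)\le\frac12B_0(c+\beta r)$. This is the second inequality.

For sharpness, fix a positive integer $l$. Put $\alpha=rb\le1$ and $H=B_0r/(2r+4/l)$. Let $h\ge0$ be the compactly supported function with

$$h'=H\Big(\frac1l\mathbf 1_{[-l,0]}-\frac\alpha b\mathbf 1_{J_0}-\frac{1-\alpha}l\mathbf 1_{[1,1+l]}\Big).$$

Then $|\Delta|h=2H\le B_0$ and $|\Delta|h'\le2H(r+2/l)=B_1$. For small $B_0$ also $\int h\le1$. Since $\alpha=1$ or $c=1/24$,

$$\int\psi_0h=H\Big(\alpha\big(c+\tfrac\beta b\big)+\frac{1-\alpha}{24}\Big)=H(c+\beta r)=\frac{r}{r+2/l}\cdot\frac{B_0}{16}S^*(r).$$

Complete $h$, using $\mathbb E_{f_R}[\psi_0]\to0$. Letting $B_0\to0$ and then $l\to\infty$ proves the limit.

Finally, $S$ is strictly increasing and concave on $[1,\infty)$, and $S(1)=1/3$. Monotonicity gives $S^*(r)<S(1+r)$ for $r\ge r_*$. Concavity extends this inequality to $0<r<r_*$, where $S^*$ is linear. □

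**Example 2** For a normal density with variance $\sigma^2$ we have $|\Delta|f=\sigma^{-1}\sqrt{2/\pi}$ and $r=2/(\sigma\sqrt e)$. At $\sigma=1$, the earlier factor is $S(1+r)\approx0.616$, and the optimal factor is $S^*(r)\approx0.489$. As $r\to0$, the earlier bound is $B_0/48+B_1/48+o(B_1)$, while Theorem 6 gives $B_0/48+\sqrt3B_1/216$. ◇

## 5 Conclusion

One explicit kernel determines the worst-case expectation of every bounded measurable periodic function under higher-order total variation constraints, up to a factor that is logarithmic in the number of derivatives. For $n=1$ we have also found the exact worst case for the rounding error function, and the optimal homogeneous error bound for the shifted LP-relaxation of one-dimensional SIR models.

Three questions remain open. We do not know whether $1/c_n$ in Theorem 3 can be taken logarithmic in $n$. For $n\ge2$, our exact formula is an infinite-dimensional program, and we have no analogue of the reduction to trapezoids. Finally, all our results are one-dimensional, and general mixed-integer recourse models would call for a multivariate version of Proposition 1.

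## References

Boas RP (1954) Entire functions. Academic Press, New York

DeVore RA, Lorentz GG (1993) Constructive approximation. Springer, Berlin

Hille E, Tamarkin JD (1935) On the absolute integrability of Fourier transforms. Fund Math 25:329–352

Iglesias JA, Walter D (2021) Extremal points of total generalized variation balls in 1D: characterization and applications. arXiv:2112.06846

Klein Haneveld WK, Stougie L, van der Vlerk MH (2006) Simple integer recourse models: convexity and convex approximations. Math Program 108:435–473

Kolmogorov AN (1939) On inequalities between upper bounds of consecutive derivatives of an arbitrary function on an infinite interval (in Russian). Uchen Zap Moskov Gos Univ Mat 30:3–16

Kryeziu A (2026) Residual centering and error bounds for convex approximation of mixed-integer recourse. arXiv:2608.00245

Lusky W (2006) On the isomorphism classes of weighted spaces of harmonic and holomorphic functions. Studia Math 175:19–45

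Mandelbrojt S (1952) Séries adhérentes, régularisation des suites, applications. Gauthier-Villars, Paris

Plaue M, Gutzeit M (2026) Some explicit non-asymptotic error bounds for Sheppard's corrections to the mean and variance. arXiv:2612.12961

Romeijnders W, Schultz R, van der Vlerk MH, Klein Haneveld WK (2016a) A convex approximation for two-stage mixed-integer recourse models with a uniform error bound. SIAM J Optim 26:426–447

Romeijnders W, van der Vlerk MH, Klein Haneveld WK (2016b) Total variation bounds on the expectation of periodic functions with applications to recourse approximations. Math Program 157:3–46

Sparr G (1974) Interpolation of several Banach spaces. Ann Mat Pura Appl 99:247–316

Stein EM (1957) Functions of exponential type. Ann Math 65:582–592

Vaaler JD (1985) Some extremal functions in Fourier analysis. Bull Am Math Soc 12:183–216

van der Laan N, Romeijnders W, van der Vlerk MH (2018) Higher-order total variation bounds for expectations of periodic functions and simple integer recourse approximations. Comput Manag Sci 15:325–349
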